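# What the Iterates of Majorization Minimization Reveal in Distributed Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed pose graph optimization (PGO), robots transmit only the poses involved in inter-robot measurements, and the other poses are regarded as private. We ask what the iterates of Fan and Murphey's MM-PGO method reveal, and show that a single pose can disclose the whole pose graph. Consider a 2D or 3D trajectory with $n$ poses and $m$ measurements, divided among robots in any way, and any proximal weight $\xi>0$. For almost all data and almost all initial guesses near the optimum, $8m+6n$ exact iterates of the first pose determine every measurement, weight and position, up to finitely many possibilities and the choice of unobserved body frames. The observer is passive, and the result extends to several trajectories. The proximal term is essential to this result. With $\xi=0$ the gradient still tends to zero, and a robot with one public pose that minimizes exactly reveals nothing about its own measurements.

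## I. Introduction

In multi-robot simultaneous localization and mapping, each robot, or node, holds part of a pose graph. A pose is *public* if it is involved in an inter-node measurement, and *private* otherwise. The MM-PGO method of Fan and Murphey [1] splits each inter-node measurement at a midpoint, adds a proximal term of weight $\xi$, and lets every node minimize its part of the resulting upper bound. Only public poses are transmitted. The convergence guarantee in [1] is obtained by taking $\xi>0$, and the experiments use $\xi=0.001$.

Privacy is a standard motivation for distributed PGO [2]–[4], and exchanging only public poses is presented as a privacy protection in [3], [4]. Trajectories have been reconstructed from place-recognition descriptors [5], but we know of no analysis of what the optimization itself discloses. Attacks on other distributed algorithms observe the victim's whole state [6], or recover inputs to a known linear mixing process [7]. For nonlinear networks, Joly [8] studies the recovery of states under a fixed generic vector field, and Vizuete and Hendrickx [9] identify couplings when all nodes are excited. Partially observed Kuramoto networks can be indistinguishable [10].

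In this paper, we prove that a few observed poses in an ordinary run of MM-PGO determine the entire problem up to finitely many possibilities (Proposition 5). The proximal term gives each private pose a memory, which affects later values of the public poses. We also show that the term can be dropped, and that doing so hides every private subgraph attached at a single pose (Proposition 6).

In contrast to [6]–[9], both the couplings and the hidden states are unknown here, and there is one run with no excitation. Nonlinearity is essential. By the Cayley–Hamilton theorem, the history of one pose under a fixed linear iteration carries only $O(n)$ numbers, whereas we identify up to order $n^2$ parameters. The proof borrows the observability rank condition [11], the idea of propagating information from observed vertices [12], and Poincaré's nonresonance argument against first integrals, in its rational form [13].

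Sections II and III give the notation and the problem. Section IV analyzes the gradient flow of PGO, and Section V transfers the result to MM-PGO. Section VI treats $\xi=0$, and Section VII concludes.

## II. Notation

Throughout, $d\in\{2,3\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{skew}(Y)=\frac12(Y-Y^\top)$. The $e_i$ are coordinate vectors and $\mathbf 1$ is the all-ones vector. Riemannian gradients and Hessians use the Frobenius metric.

A *unit generator* is a skew-symmetric $d\times d$ matrix $J$ with $\|J\|^2=2$. It satisfies $J^3=-J$. The linear span of $SO(d)$ is denoted by $\mathbb K$. It is an algebra that is closed under transposition and contains the unit generators.

## III. Problem Formulation

Let $(t_i,R_i)\in\mathbb R^d\times SO(d)$, $i=1,\dots,n$, be the poses. Put $t=[t_1\cdots t_n]$ and $X=[t\;R_1\cdots R_n]$, and let $\mathcal X$ be the manifold of all such $X$. For a set $\mathcal E$ of $m$ directed edges, PGO minimizes

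$$F(X)=\sum_{(i,j)\in\mathcal E}\tfrac12\Big[\kappa_{ij}\|R_i\tilde R_{ij}-R_j\|^2+\tau_{ij}\|R_i\tilde t_{ij}+t_i-t_j\|^2\Big].\tag{1}$$

An *instance* $\theta$ consists of the weights $\kappa_{ij},\tau_{ij}>0$ and the measurements $(\tilde t_{ij},\tilde R_{ij})\in SE(d)$.

Fix any partition of the poses into nodes. The upper bound of [1] can be written as

$$G(X|X^{(k)})=F(X)+\tfrac12\big\langle (X-X^{(k)})(D+\xi I),\,X-X^{(k)}\big\rangle,\tag{2}$$

where $D\succeq0$ is defined by

$$\langle XD,X\rangle=\sum_{\text{inter-node }(i,j)}\Big[\kappa_{ij}\|R_i\tilde R_{ij}+R_j\|^2+\tau_{ij}\|R_i\tilde t_{ij}+t_i+t_j\|^2\Big].$$

A *run* of MM-PGO is a sequence in $\mathcal X$ satisfying

$$\operatorname{grad}G(X^{(k+1)}|X^{(k)})=0,\qquad G(X^{(k+1)}|X^{(k)})\le F(X^{(k)}).\tag{3}$$

These conditions follow from [1, Assumption 1]. An observer knows the graph, the partition and $\xi$, and records the iterates $X^{(k)}_{\mathcal O}$ of a set $\mathcal O$ of *observed* poses.

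**Assumption 1.** The graph is connected, and each pair of poses is measured at most once. The poses are partitioned into *trajectories*, in which each pose $k$ except the last has an odometry edge to its successor $k^+$. Some trajectory has at least three poses. Furthermore:

1. every edge within a trajectory points from the earlier pose to the later one;
2. both ends of every edge between different trajectories are observed;
3. each trajectory has an observed end pose or two consecutive observed poses.

Trajectories need not coincide with nodes. If a single trajectory is divided among the nodes, as in the Cube datasets of [1], then $\mathcal O$ may be the first pose alone, or any two consecutive poses. If each robot holds its own trajectory, then $\mathcal O$ may be the set of public poses, provided that condition 3 holds.

If a trajectory has an observed end, regard it as a *path* rooted there. Otherwise, delete the edge between two consecutive observed poses to obtain two paths rooted at them. The words *parent* and *child* refer to these roots. Let $\mathcal P$ be the set of path edges. Extend the odometry edges to a spanning tree $\mathcal T$. Every edge of $\mathcal T\setminus\mathcal P$ then has both ends observed.

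One ambiguity is unavoidable. Take $U_i\in SO(d)$ with $U_i=I$ on $\mathcal O$, and substitute

$$R_i\mapsto R_iU_i,\qquad \tilde R_{ij}\mapsto U_i^\top\tilde R_{ij}U_j,\qquad \tilde t_{ij}\mapsto U_i^\top\tilde t_{ij}.$$

This change of body frames maps runs to runs and preserves all positions and observations. Exactly one such change gives $\tilde R_e=I$ on every edge $e$ joining an unobserved pose to its parent. Let $\Theta$ be the connected manifold of instances normalized in this way, and put

$$N=\dim(\Theta\times\mathcal X)\le 8m+6n.$$

## IV. The Gradient Flow of PGO

Define the *coefficients* $z=(\tau_e,b_e,K_e)_{e\in\mathcal E}$ by $b_e=\tau_e\tilde t_e$ and $K_e=\kappa_e\tilde R_e$. They lie in the linear space $\mathcal V$ defined by $\tau_e\in\mathbb R$, $b_e\in\mathbb R^d$ and $K_e\in\mathbb K$, with $K_e\in\mathbb RI$ on the normalized edges. The map $\theta\mapsto z$ is an immersion.

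Set $K_{ji}=K_{ij}^\top$ for $(i,j)\in\mathcal E$ and $K_{ij}=0$ for unmeasured pairs, and let

$$L=\sum_{(i,j)\in\mathcal E}\tau_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad V_i=\sum_{j:(i,j)\in\mathcal E}b_{ij}(e_i-e_j)^\top.$$

For $\mu,\nu\ge0$, consider the following system in time $s$:

$$\dot t=-tL-\mu\sum_kR_kV_k,\qquad 
\dot R_i=R_i\operatorname{skew}\Big(R_i^\top\Big[\sum_kR_kK_{ki}-\nu\,tV_i^\top\Big]\Big).\tag{4}$$

Its solutions are analytic and exist for all $s\in\mathbb R$. It commutes with the left action of $SE(d)$, and for $\mu=\nu=1$ it is $\dot X=-\operatorname{grad}F(X)$.

A variation $(\delta z,\delta X)$ of the coefficients and the initial state is *silent* if the linearization of (4) gives $\delta X_{\mathcal O}(s)\equiv0$. Equivalently, it is annihilated by the differentials of $\mathcal L^kX_{\mathcal O}$ for all $k\ge0$, where $\mathcal L$ denotes differentiation along (4). Let $\mathcal S(z,\mu,\nu;X)$ be the space of those $\delta z$ that occur in a silent variation at $X$. This space is constant along solutions and along $SE(d)$-orbits.

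Call $z$ *simple* if it vanishes outside $\mathcal T$, has $K_e=\kappa_eI$ on $\mathcal T$, and has $\tau_e,\kappa_e>0$ on $\mathcal P$. Call $X$ *regular* if no rotation $R_i^\top R_j$ with $(i,j)\in\mathcal P$ has angle $\pi/2$ or $\pi$.

**Proposition 1.** *If $z$ is simple and $X$ is regular, then:*

1. *a silent variation with $\delta z=0$ has $\delta X=0$;*
2. *if $(z_l,\mu_l,\nu_l,X_l,\delta z_l)\to(z,\mu,\nu,X,\delta z)$ and $\delta z_l\in\mathcal S(z_l,\mu_l,\nu_l;X_l)$, then $\delta z\in\mathcal S(z,\mu,\nu;X)$.*

*Proof.* See Appendix A. ∎

A simple $z$ with positive weights on all of $\mathcal T$ is a *tree instance*. It is *nonresonant* if the positive eigenvalues of the Hessian of $F$ at a minimizer, listed with multiplicity, are linearly independent over $\mathbb Q$. Nonresonance lets us replace one solution of (4) by all solutions.

**Proposition 2.**

1. *Nonresonant instances are dense among tree instances.*
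2. *If $z$ is nonresonant and $\mathcal S(z,1,1;X)\ne\{0\}$ for every regular $X$, then these spaces have a common nonzero element.*

*Proof.* See Appendix B. ∎

When $\mu=0$ or $\nu=0$, the coupling between translations and rotations acts in one direction only. Together these two limits detect every change of the coefficients.

**Proposition 3.** *There is a simple $z_0$, vanishing outside $\mathcal P$, such that*

$$\bigcap_{X\ \mathrm{regular}}\Big(\mathcal S(z_0,0,1;X)\cap\mathcal S(z_0,1,0;X)\Big)=\{0\}.$$

*Proof.* See Appendix C. ∎

**Proposition 4.** *For $\mu=\nu=1$, the differentials of finitely many of the functions $\mathcal L^kX_{\mathcal O}$ have rank $N$ on a dense open subset of $\Theta\times\mathcal X$.*

*Proof.* Suppose that every tree instance has a nonzero silent variation at every regular $X$. By Proposition 1(1), each such variation has $\delta z\neq0$.

Take $\epsilon_l\downarrow0$. By Proposition 2(1), there are tree instances $z_l\to z_0$ that become nonresonant when their $b_e$ are multiplied by $\epsilon_l$. Proposition 2(2) gives a common nonzero silent direction for each rescaled instance.

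The changes of variable $t'=\epsilon_lt$ and $t'=t/\epsilon_l$ turn the flow of the rescaled instance into (4) with data $(z_l,\epsilon_l^2,1)$ and $(z_l,1,\epsilon_l^2)$, respectively. Divide the $\delta b_e$ by $\epsilon_l$ and normalize. This gives unit vectors

$$\delta z_l\in\mathcal S(z_l,\epsilon_l^2,1;X)\cap\mathcal S(z_l,1,\epsilon_l^2;X)\quad\text{for all regular }X.$$

By Proposition 1(2), a subsequential limit contradicts Proposition 3.

Hence finitely many of the differentials have full rank on $\mathcal V\times\mathcal X$ at some point $(z,X)$ with $z$ a tree instance. Such a $z$ is a limit of coefficients of instances in $\Theta$. Since $\theta\mapsto z$ is an immersion, the rank on $\Theta\times\mathcal X$ is $N$ somewhere. Analyticity and connectedness complete the proof. ∎

## V. The Identifiability of the Pose Graph from MM-PGO

Let $\mathcal W$ be the set of tuples $(\theta,X^{(0)},\dots,X^{(N-1)})$ in which each $X^{(k+1)}$ is a critical point of $G(\cdot|X^{(k)})$ with nonsingular Hessian. The *transcript* of a tuple is $(X^{(0)}_{\mathcal O},\dots,X^{(N-1)}_{\mathcal O})$. Our main result is the following.

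**Proposition 5.** *Suppose that Assumption 1 holds and $\xi>0$. There are a measure-zero set $\mathcal Z\subset\Theta\times\mathcal X$, an integer $B$, and numbers $\epsilon(\theta)>0$ with the following property. If $X^{(0)},\dots,X^{(N-1)}$ are consecutive iterates of a run for $\theta$, with $(\theta,X^{(0)})\notin\mathcal Z$ and $F(X^{(0)})<\min F+\epsilon(\theta)$, then:*

1. *the tuple $(\theta,X^{(0)},\dots,X^{(N-1)})$ belongs to $\mathcal W$;*
2. *at most $B$ tuples in $\mathcal W$ have the same transcript.*

*The condition on $F(X^{(0)})$ may be replaced by requiring these iterates to be sufficiently close to any one local minimizer.*

*Proof.* See Appendix D. ∎

The competing tuples in (2) need not be generic or close to a minimizer. The observer therefore obtains a finite list that contains the true weights, measurements and private iterates, including those of nodes with which it never communicates. There is no restriction on the measurement noise or on the size of $\xi$.

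For one observed pose, the number of iterates is optimal up to a factor of six, since each iterate supplies at most six numbers. If the observer knows only a bound on $n$, it can collect the finite lists over all graphs and partitions of that size.

## VI. The MM-PGO Method without the Proximal Term

The conclusion of Proposition 5 can fail completely at $\xi=0$, while the first-order convergence guarantee survives. Part (1) below is the standard argument for smooth surrogates [15].

**Proposition 6.** *Let $\xi=0$.*

1. *Every run satisfies $\sum_{k\ge1}\|\operatorname{grad}F(X^{(k)})\|^2\le2\|D\|_2F(X^{(0)})$.*
2. *Let $\mathcal H\cup\{j\}$ lie in one node, where $j\notin\mathcal H$, and suppose that every edge meeting $\mathcal H$ has both ends in $\mathcal H\cup\{j\}$. If (2) is minimized globally, the possible iterates of the poses outside $\mathcal H$ are exactly those for the graph with $\mathcal H$ deleted.*

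*Proof.* See Appendix E. ∎

For example, take a robot that meets the others only at its first pose. In the setting of Proposition 5, every $\xi>0$ discloses its pose graph up to a finite list. With $\xi=0$ and exact minimization, its messages do not even depend on how many private poses it has.

## VII. Conclusion

Transmitting only public poses does not keep a pose graph private under MM-PGO. With a positive proximal weight, a number of iterates linear in the size of the problem reduces it to finitely many candidates. Dropping the proximal term retains first-order convergence and hides private subgraphs attached at one pose.

The identifiability result concerns exact data. We have not proved that the list has one element, bounded the precision needed, or given an efficient reconstruction. The result does not cover the accelerated method of [1]. An initial guess that is an exact function of the data, such as the exact chordal initialization, could also lie in $\mathcal Z$.

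## Appendix A. Proof of Proposition 1

**Proof of (1).** Let $E$ be a rotation through the angle $\varphi$. On skew-symmetric matrices, the map $\Omega\mapsto\operatorname{skew}(E\Omega)$ has the eigenvalue $\cos\varphi$ and, if $d=3$, also $\frac12(1+e^{\pm\mathrm i\varphi})$. It is therefore invertible unless $\varphi\in\{\pi/2,\pi\}$.

Proceed from the roots. Suppose that the variations of pose $i$ and of its parent, if any, vanish identically, and let $j$ be its child. All other neighbors of $i$ in $\mathcal T$ are observed. With $\tau,\kappa$ the weights between $i$ and $j$, the linearized equations at $i$ are

$$\tau\,\delta t_j=\mu\,\delta R_jV_je_i,\qquad
\operatorname{skew}\big(R_i^\top[\kappa\,\delta R_j-\nu\,\delta t_j(V_ie_j)^\top]\big)=0.\tag{A.1}$$

The edge has only one direction, so $V_je_i=0$ or $V_ie_j=0$. The system (A.1) is thus triangular, and regularity gives $\delta t_j=0$ and $\delta R_j=0$ for $s$ near zero. By analyticity they vanish for all $s$.

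**Proof of (2).** Let $(\delta z_l,\delta X_l)$ be silent. Silence is a closed condition. If the $\delta X_l$ were unbounded, dividing by $\|\delta X_l\|$ and taking a subsequential limit would contradict (1). Hence a subsequence converges to a silent variation $(\delta z,\delta X)$. ∎

## Appendix B. Proof of Proposition 2

**Proof of (1).** Choose points $p_i$ with $b_{ij}=\tau_{ij}(p_j-p_i)$ on $\mathcal T$. Then $t_i=p_i$, $R_i=I$ is a minimizer. For $d=3$, use orthonormal coordinates consisting of the velocities $v_i$ and $\eta_i=\sqrt2\,\omega_i$, where $\omega_i$ is the angular velocity. The Hessian form is

$$\sum_{(i,j)\in\mathcal T}\Big[\tau_{ij}\big\|v_i-v_j+\eta_i\times(p_j-p_i)/\sqrt2\big\|^2+\kappa_{ij}\|\eta_i-\eta_j\|^2\Big].$$

We call its terms translation and rotation *springs*. Their linear forms are independent because $\mathcal T$ is a tree, and their common kernel consists of the rigid motions. We take all $p_i$ in the plane of the first two axes. The Hessian for $d=2$ is then the restriction to an invariant subspace, so it suffices to construct planar examples for $d=3$.

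Call a list $(\lambda_l)$ *$Q$-free* if $\sum q_l\lambda_l\ne0$ for every nonzero integer vector with $|q_l|\le Q$. The product of these sums is a symmetric polynomial in the list. The positive Hessian eigenvalues are the eigenvalues of the springs' Gram matrix multiplied by the diagonal weight matrix. For them, the product is therefore a polynomial in the weights and positions. It suffices to show that this polynomial is nonzero for each $Q$, since countably many proper zero sets have measure zero.

We add the springs successively. Suppose that a spring $w\|\ell(\cdot)\|^2$ is added to a form whose kernel has orthogonal projector $\Pi$. As $w\to0$, the old positive eigenvalues change by $O(w)$. The three new ones are $w(\gamma_r+o(1))$, where the $\gamma_r$ are the eigenvalues of $\ell\Pi\ell^\top$. If the old list and $(\gamma_r)$ are both $Q$-free, so is the new list for small $w$.

The matrix $\ell\Pi\ell^\top$ depends only on the positions, and does so rationally. Each stage is therefore $Q$-free for generic planar positions once it is so for one choice. In particular, it is enough to exhibit its eigenvalues as linearly independent analytic functions of parameters $x,y>0$.

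*Stage 1.* Label three consecutive poses of a trajectory $1,2,3$. Put $p_2-p_1=\sqrt{2x}\,e_1$ and $p_3-p_2=\sqrt{2y}\,e_2$. Start with their two translation springs, with unit weights. The Gram matrix splits into three $2\times2$ blocks with diagonal $(2+a,2+b)$ and off-diagonal entries $-1$, where $(a,b)=(0,y),(x,0),(x,y)$. The eigenvalues are

$$\tfrac12\Big(4+a+b\pm\sqrt{(a-b)^2+4}\Big).$$

The three radicals and $1$ are independent over $\mathbb R(x,y)$, and $4+y$, $4+x$, $4+x+y$ are independent over $\mathbb R$. Hence the six eigenvalues are linearly independent functions.

*Stage 2.* Add the rotation spring $(2,3)$. Inverting the blocks above gives

$$\ell\Pi\ell^\top=\operatorname{diag}\Big(2-\frac{y(2+x)}{(2+x)(2+y)-1},\;\;2,\;\;2-\frac{2y}{3+2y}\Big).$$

*Stage 3.* Add the rotation spring $(1,2)$. As $y\to\infty$, the equations of the current kernel tend to the independent constraints

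$$v_2=v_1+\sqrt x\,\eta_1\times e_1,\qquad \eta_2=\eta_3\in\mathbb Re_2,\qquad e_2^\top(v_2-v_3)=0.$$

Consequently,

$$\ell\Pi\ell^\top\to\operatorname{diag}\Big(1,\;\;\frac12+\frac2{2+x},\;\;\frac3{3+2x}\Big).$$

Being $Q$-free is an open condition, so it suffices to examine this limit.

*Stage 4.* Attach the remaining poses one at a time along $\mathcal T$. In the current kernel, the $c\ge3$ poses already attached move rigidly. Place them with centroid $0$ and $\sum p_ip_i^\top=\operatorname{diag}(x,y,0)$, and place the new pose at $e_1$. A rigid motion $(v,\omega)$ of the $c$ poses has squared norm $c\|v\|^2+\omega^\top M\omega$, where $M=2cI+\operatorname{diag}(y,x,x+y)$.

The new rotation spring gives $\ell\Pi\ell^\top=I+2M^{-1}$. After it is added, the new translation spring restricts to $\pm(v+\omega\times e_1-v_{\rm new})$ on the kernel, and gives

$$\ell\Pi\ell^\top=\Big(1+\frac1c\Big)I+\operatorname{diag}\Big(0,\;\;\frac1{2c+2+x+y},\;\;\frac1{2c+2+x}\Big).$$

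In each diagonal matrix of Stages 2–4, at most one entry is constant, that entry is nonzero, and the others have distinct poles. The entries are therefore linearly independent, which proves (1).

**Proof of (2).** Write $\delta R_i=R_i\Omega_i$. The linear equations defining silence then have coefficients polynomial in $X$, and their rank is maximal on a dense open set. By Cramer's rule, $X\mapsto\mathcal S(z,1,1;X)$ agrees on a dense open set with a rational map into a Grassmannian. Ratios of its Plücker coordinates are rational first integrals of the flow on $\mathcal X/SE(d)\cong SE(d)^{n-1}$. We show that they are constant.

Near the minimizer, the quotient flow has analytic coordinates in which $\dot x_l=-\lambda_lx_l+O(\|x\|^2)$, where the $\lambda_l$ are the positive Hessian eigenvalues. Suppose that $p/q$ is a nonconstant first integral with $p,q$ analytic. Let $p_0,q_0$ be their lowest-order homogeneous parts. If $p_0=cq_0$, replace $p$ by $p-cq$, which is nonzero and of higher order than $q$. We may thus assume that $p_0/q_0$ is nonconstant.

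The lowest-order terms of $q\dot p=p\dot q$ show that $p_0/q_0$ is a first integral of the linearized flow. Choose $\bar x$ with nonzero coordinates and $q_0(\bar x)\ne0$, and put $c=p_0(\bar x)/q_0(\bar x)$. Then $p_0-cq_0$ vanishes along $x_l=\bar x_le^{-\lambda_ls}$. By nonresonance, distinct monomials give distinct exponentials. Hence $p_0=cq_0$, a contradiction.

So $\mathcal S(z,1,1;X)$ is one fixed nonzero space on a dense set of $X$. By Proposition 1(2), this space is contained in $\mathcal S(z,1,1;X)$ for every regular $X$. ∎

## Appendix C. Proof of Proposition 3

**Choice of $z_0$.** The Laplacian of a path with positive weights has simple eigenvalues, and its eigenvectors are nonzero at both ends. Let $\lambda_a$ be the positive eigenvalues of $L$, and $\rho_c$ those of the Laplacian with weights $\kappa_e$. By rescaling the weights path by path, make the $\lambda_a$ distinct from each other and from all $\rho_c$. Choose corresponding unit eigenvectors $\phi_a$ and $\psi_c$, each supported on one path.

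Fix $u\in\mathbb R^d\setminus\{0\}$ and put $b_{kk^+}=\beta_ku$ on $\mathcal P$. For each path, form the square matrix

$$C_{ca}=\frac{\sum_k\beta_k\psi_c(k)\big(\phi_a(k)-\phi_a(k^+)\big)}{\lambda_a-\rho_c},\tag{C.1}$$

where $a$, $c$ and the edges $(k,k^+)$ belong to that path.

At the earliest pose $k$ of the path, $\psi_c(k)\ne0$ and $\phi_a(k)-\phi_a(k^+)=\lambda_a\phi_a(k)/\tau_{kk^+}\ne0$. If only this $\beta_k$ is nonzero, then $C$ is a Cauchy matrix with nonzero row and column scalings, and is invertible. We can therefore choose all $\beta_k\neq0$ so that every $C$ is invertible. This defines $z_0$.

Let $\delta z$ belong to the intersection in the proposition. For each of the two systems, it has a silent variation along every solution that meets the regular set. This variation is defined for all $s$.

**Step 1: translations for $(\mu,\nu)=(0,1)$.** Here $\dot t=-tL$ and $\delta\dot t=-\delta t\,L-t\,\delta L$. At the roots, $\delta t_i=0$. Solving the equation of each pose for the variation of its child gives $\delta t=tA$, where the constant $n\times n$ matrix $A$ depends only on $L$ and $\delta L$. Since $t(0)$ is arbitrary,

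$$\delta L=LA-AL,\qquad Ae_o=0\quad(o\in\mathcal O).\tag{C.2}$$

**Step 2: rotations for $(\mu,\nu)=(0,1)$.** Put $W_i=\delta V_i+V_iA^\top$. We prove by induction from the roots that $\delta R_i\equiv0$ along all these solutions, that $W_i=0$, and that $\delta K_{ki}=0$ for all $k$.

Suppose that the rotation variations of $i$ and its parent, if any, vanish. Let $j$ be its child, joined to it with weight $\kappa$. The linearized equation at $i$ is

$$\kappa\operatorname{skew}(R_i^\top\delta R_j)=\operatorname{skew}\Big(R_i^\top\Big[tW_i^\top-\sum_{k\ne i}R_k\delta K_{ki}\Big]\Big).\tag{C.3}$$

First suppose that the child is observed or absent. The left side is then zero, so by continuity

$$\Big\langle R_iJ,\;tW_i^\top-\sum_{k\ne i}R_k\delta K_{ki}\Big\rangle=0$$

for every $X$ and every unit generator $J$. Varying $t$ gives $JW_i=0$. The Haar mean of $SO(d)$ is zero, so averaging over the other rotations gives $\langle R_iJ\delta K_{ki}^\top,R_k\rangle=0$ for all $R_k$. As $R_iJ\delta K_{ki}^\top\in\mathbb K$, it follows that $J\delta K_{ki}^\top=0$. The unit generators have no common kernel, so $W_i=0$ and $\delta K_{ki}=0$.

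Now suppose that $j$ is unobserved, so that $\delta K_{ji}=\delta\kappa\,I$. Let $\Sigma$ be the set of states at which $E=R_i^\top R_j$ has angle $\pi/2$. At such a state, $E=I+J+J^2$ for a unit generator $J$.

If $t=0$ and all other relative rotations on $\mathcal P$ equal $I$, then (4) gives $\frac{d}{ds}\operatorname{trace}E=4\kappa$. Each component of $\Sigma$ contains such a state, so by analyticity this derivative is nonzero on a dense open subset of $\Sigma$. The solutions through a dense subset of $\Sigma$ therefore meet the regular set, and (C.3) holds at those states.

Write $\delta R_j=R_j\Omega$ with $\Omega$ skew-symmetric. Since $E^\top J=-J^2$ is symmetric, $\langle J,E\Omega\rangle=0$. Pairing (C.3) with $J$ thus eliminates the unknown $\delta R_j$. By continuity,

$$\Big\langle R_iJ,\;tW_i^\top-\sum_{k\ne i,j}R_k\delta K_{ki}\Big\rangle=2\,\delta\kappa\qquad\text{on }\Sigma.$$

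Here $J$, $t$ and the $R_k$ with $k\ne i,j$ are free. Setting $t=0$ and averaging gives $\delta\kappa=0$. The preceding argument then gives $W_i=0$ and $\delta K_{ki}=0$. Finally, (C.3) gives $\delta R_j=0$ at regular states, and hence for all $s$. This completes the induction and proves

$$\delta K=0,\qquad \delta V_k=-V_kA^\top.\tag{C.4}$$

**Step 3: $A$ is skew-symmetric.** Put $S=A+A^\top$. By (C.2) and the symmetry of $\delta L$, we have $SL=LS$. Thus $S$ preserves $\ker L$, and $S\phi_a=\sigma_a\phi_a$ for some scalars $\sigma_a$.

Now use $(\mu,\nu)=(1,0)$. Since $\delta K=0$, the second equation of (A.1) gives $\delta R\equiv0$ by induction. By (C.2) and (C.4), the matrix $w=\delta t-tA$ satisfies

$$\dot w+wL=\sum_kR_kV_kS,\qquad we_o=0\quad(o\in\mathcal O).$$

Apply the adjugate of $\partial I+L$, where $\partial=d/ds$. This gives

$$\sum_kR_k(s)\,V_kS\operatorname{adj}(\partial I+L)\,e_o=0,\tag{C.5}$$

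with $\partial$ acting on $R_k(s)$.

Equation (C.5) is linear in the $R_k$ and holds for all solutions starting near $R_k=I$. It therefore holds for their linearizations at that equilibrium, which include $\psi_c(k)e^{-\rho_cs}J$. Since $L-\rho_cI$ is invertible,

$$\sum_k\psi_c(k)\,JV_kS(L-\rho_cI)^{-1}e_o=0.$$

Choose $J$ with $Ju\ne0$, and let $o$ be the root of the path supporting $\psi_c$. Each $V_k$ annihilates $\ker L$, so the last equation becomes $\sum_aC_{ca}\phi_a(o)\sigma_a=0$. The matrix $C$ is invertible and $\phi_a(o)\ne0$. Hence every $\sigma_a$ is zero.

The symmetric matrix $S$ now has range in $\ker L$, so it is constant on each product of two paths. Its entries between roots vanish by (C.2). Therefore $S=0$.

**Step 4: $A=0$.** By skew-symmetry, the rows of $A$ indexed by $\mathcal O$ vanish. Also $LA\mathbf 1=\delta L\,\mathbf 1=0$, so $A\mathbf 1$ is constant on each path. It vanishes at the roots, and hence $A\mathbf 1=0$.

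For $(k,k^+)\in\mathcal P$, equation (C.4) gives

$$\delta V_ke_l=-\beta_ku\,(A_{lk}-A_{lk^+}).$$

The left side is zero unless $l=k$ or $(k,l)\in\mathcal E$.

Let $l$ be unobserved. By Assumption 1, all edges into $l$ come from earlier poses of its own trajectory. Row $l$ is therefore constant on each path of every other trajectory. It is zero there, since it vanishes at the root. It is also constant on the poses after $l$ in its own trajectory. A deleted odometry edge causes no exception, since both corresponding columns of $A$ vanish.

Proceed along each trajectory from its earliest pose. If all earlier rows vanish, skew-symmetry shows that row $l$ vanishes at $l$ and at all earlier poses. Its remaining entries are equal and sum to zero, so they vanish too.

Thus $A=0$. Equations (C.2) and (C.4) give $\delta L=0$, $\delta V_k=0$ and $\delta K=0$. Since each pair of poses is measured at most once, $\delta z=0$. ∎

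## Appendix D. Proof of Proposition 5

By the implicit function theorem, $\mathcal W$ is an analytic manifold with local coordinates $(\theta,X^{(0)})$. It is semialgebraic and has dimension $N$. Let $Y$ be the transcript map on $\mathcal W$. Let $\mathcal W_0$ be the union of the connected components on which $Y$ has rank $N$ somewhere. By analyticity, the rank is $N$ on a dense open subset of $\mathcal W_0$.

**Step 1: constant runs at local minimizers belong to $\mathcal W_0$.** Let $X^*$ be a local minimizer for $\theta^*$. Write $h\theta$ for the instance with all weights multiplied by $h$. For the instance $h\theta^*$, the Hessian of $G(\cdot|X^*)$ at $X^*$ is at least $\xi I$. The tuples $(h\theta^*,X^*,\dots,X^*)$ with $0<h\le1$ therefore lie in one component of $\mathcal W$.

At $h=0$, the function $G(\cdot|X)$ is $\frac\xi2\|\cdot-X\|^2$. Near $(h,\theta,X)=(0,\theta^*,X^*)$, its nondegenerate minimizer continues to an analytic critical point

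$$T(h,\theta,X)=X-\frac h\xi\operatorname{grad}F(X)+O(h^2),\tag{D.1}$$

where $F$ is the objective of $\theta$. The map $\Psi(h,\theta,X)=(h,\theta,T(h,\theta,X))$ is a local diffeomorphism fixing $(0,\theta^*,X^*)$.

Put $y_k=X_{\mathcal O}\circ\Psi^k$. Take differentials with respect to $(\theta,X)$, and let $\mathcal D_k$ be the span of the entries of $\mathrm dy_0,\dots,\mathrm dy_{k-1}$ over the field of meromorphic germs at $(0,\theta^*,X^*)$. If $\mathcal D_{k+1}=\mathcal D_k$, pulling back by $\Psi$ gives $\mathcal D_{k+2}=\mathcal D_{k+1}$. The dimensions are at most $N$, so $\mathcal D_N$ contains every $\mathrm dy_k$.

For any analytic $g$, equation (D.1) shows that $(g\circ\Psi-g)/h$ is analytic and equals $\xi^{-1}\mathcal Lg$ at $h=0$. By induction,

$$h^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl y_l$$

is analytic and equals $\xi^{-k}\mathcal L^kX_{\mathcal O}$ at $h=0$. Proposition 4 therefore gives $\dim\mathcal D_N=N$.

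Hence $(y_0,\dots,y_{N-1})$ has rank $N$ in $(\theta,X)$ at points with $h>0$ arbitrarily close to $(0,\theta^*,X^*)$. A small connected half-neighborhood $\{h>0\}$ generates tuples in a single component of $\mathcal W$, and these include the constant tuples above for small $h$. This proves the claim.

**Step 2: nearby runs belong to $\mathcal W_0$.** A tuple satisfying the first condition of (3) and sufficiently close to such a constant tuple has nonsingular Hessians and lies in the same component. This covers iterates near a local minimizer.

Fix $\theta$, and suppose that there are runs with $F(X^{(0)})\to\min F$ whose tuples lie outside $\mathcal W_0$. The connected group $SE(d)$ preserves each component of $\mathcal W$, so we may take the first pose of $X^{(0)}$ to be the identity. Since the graph is connected, the $X^{(0)}$ are then bounded, and a subsequence converges to a minimizer. By (2) and (3),

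$$\tfrac\xi2\|X^{(k+1)}-X^{(k)}\|^2\le F(X^{(0)})-\min F\to0.$$

The tuples thus converge to a constant tuple at a minimizer, a contradiction. This gives $\epsilon(\theta)$ and proves (1).

**Step 3: finite fibers.** We use the following consequence of Hardt's triviality theorem [14, Section 9.3]. For a continuous semialgebraic map on a semialgebraic set of dimension $N$, the finite fibers have cardinality at most some $B$, and the values with infinite fiber form a semialgebraic set $\mathcal I$ of dimension less than $N$.

Apply this to $Y$ on all of $\mathcal W$. The set $Y^{-1}(\mathcal I)\cap\mathcal W_0$ has dimension less than $N$. Otherwise it would contain an open set on which $Y$ has rank $N$, forcing $\dim\mathcal I=N$. Let $\mathcal Z$ be its projection to $\Theta\times\mathcal X$. Then $\mathcal Z$ has measure zero, and every tuple of $\mathcal W_0$ with $(\theta,X^{(0)})\notin\mathcal Z$ lies in a fiber of at most $B$ elements. This proves (2). ∎

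## Appendix E. Proof of Proposition 6

**Proof of (1).** Put $\Delta=X^{(k+1)}-X^{(k)}$. By (2) and (3), $\operatorname{grad}F(X^{(k+1)})$ is the tangent projection of $-\Delta D$. Therefore

$$\|\operatorname{grad}F(X^{(k+1)})\|^2\le\|D\|_2\langle\Delta D,\Delta\rangle\le2\|D\|_2\big(F(X^{(k)})-F(X^{(k+1)})\big).$$

Sum over $k$ and use $F\ge0$.

**Proof of (2).** Let $F_{\mathcal H}$ be the cost of the edges meeting $\mathcal H$. These edges are intra-node and $\xi=0$, so $G=G'+F_{\mathcal H}$, where $G'$ is the upper bound for the graph with $\mathcal H$ deleted. The function $F_{\mathcal H}$ is invariant under a common rigid motion of $\mathcal H\cup\{j\}$. Its minimum over the poses in $\mathcal H$ is therefore independent of pose $j$, and it is attained. Minimizing $G$ over those poses leaves $G'$ plus a constant. The claim follows by induction on $k$. ∎
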